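# The Cost of an Unknown Shutter in Particle Tracking Microrheology

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera records a weighted time average of a particle's position, and existing corrections for subdiffusive particles take the weights to be known up to a few parameters. We ask how accurately the power law $2Dt^\alpha$ of the mean squared displacement can be estimated when the weights are unknown. The particle follows fractional Brownian motion with $\alpha$ in a compact subset of $(0,3/2)$. It is observed for $N$ frames at a fixed frame rate, with white Gaussian static noise, through a kernel of bounded support and total variation. We show that the local minimax root mean squared error for $\alpha$ is asymptotic to
$$\frac{\Gamma\left(\frac{1+\alpha}{2}\right)}{2\sqrt{\pi}\,\Gamma\left(1+\frac{\alpha}{2}\right)}\cdot\frac{\log N}{\sqrt N\,\log\log N},$$
and that the error for $\log D$ is $2\log\log N$ times larger. The lower bounds hold even if the static noise level is known and the shutter is known to be uniform within an arbitrarily small fixed tolerance. If it is known that $|\alpha-1|\le N^{-b}$ with $0<b<1/2$, both errors are multiplied by $1-2b$.

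## 1 Introduction

Passive microrheology infers the mechanical properties of a soft material from the thermal motion of embedded particles. In many biological fluids the mean squared displacement (MSD) of these particles follows a power law $2Dt^\alpha$, and the pair $(\alpha,D)$ is the quantity of interest.

Recorded positions contain two well-known errors (Savin and Doyle, 2005). *Static* error comes from locating the particle in a noisy image. *Dynamic* error comes from its motion during the exposure, and is usually modeled as a uniform time average. Ling et al. (2019) found that this model does not fully describe their control experiments: with a true exposure of $0.3$ frames, the fitted exposure ranged from $0.54$ to $0.93$ frames (their Table 5). They obtained more reliable confidence intervals with short moving-average filters whose weights sum to one.

Both corrections average the trajectory against a kernel of unit mass, and they differ in which kernel they choose. This raises a simple question. *What does it cost not to know the kernel?*

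For Brownian motion the cost is one nuisance parameter, since an arbitrary shutter profile within a frame enters only through a single blur coefficient (Berglund, 2010). In this article we answer the question for fractional Brownian motion (fBM) with $\alpha<3/2$. The rate $N^{-1/2}$ is lost, by a factor $\log N/\log\log N$ for $\alpha$ and $\log N$ for $\log D$, and we find the exact constants. A weighted sum of empirical MSD values attains them.

Section 2 sets out the model and reviews existing estimators. Section 3 states the theorems and constructs the estimator, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Existing Noise Models and Estimators

### 2.1 The Shutter Model

Measure time in frames, and let $B_\alpha$ be one-dimensional fBM with $E[B_\alpha(t)^2]=|t|^\alpha$. The true and recorded positions are
$$X(t)=\mu t+\sqrt{2D}\,B_\alpha(t),\qquad Y_n=\int X(n-s)\,w(ds)+\sigma Z_n. \tag{2.1}$$
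The $Z_n$ are iid $\mathcal N(0,1)$ and independent of $X$. The *shutter* $w$ is a real signed measure of total mass one on $[0,\tau]$. The data are the increments $\Delta Y_n=Y_{n+1}-Y_n$, $0\le n<N$.

A uniform $w$ gives the Savin-Doyle model. A $w$ supported on the integers gives the fMA, fMA2 and fMAS models of Ling et al. (2019).

Let $\nu=w*\check w$, where $\check w$ is the reflection of $w$, and put $\nu_\beta=\int|u|^\beta\nu(du)$. The drift-free MSD at lag $n\ge1$ is
$$M(n)=2D\,m_{\alpha,w}(n)+2\sigma^2,\qquad m_{\alpha,w}(n)=\int|n+u|^\alpha\nu(du)-\nu_\alpha .$$
For $n>\tau$, the binomial series gives
$$m_{\alpha,w}(n)=n^\alpha G_\alpha(n^{-2})-\nu_\alpha,\qquad G_\alpha(x)=\sum_{k\ge0}\binom{\alpha}{2k}\nu_{2k}x^k. \tag{2.2}$$
We have $G_\alpha(0)=1$, and $G_\alpha(x)-1=O(|\alpha-1||x|)$ on compact subsets of $|x|<\tau^{-2}$. Thus the shutter contributes infinitely many nuisance parameters to $G_\alpha$, all of which disappear at $\alpha=1$.

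For the spectral form of the model, define for $0<\operatorname{Re}\beta<2$
$$I(\beta)=\int_0^\infty\frac{1-\cos u}{u^{1+\beta}}du=\frac{\pi}{2\Gamma(1+\beta)\sin(\pi\beta/2)}=\frac{\sqrt\pi\,\Gamma(1-\beta/2)}{\beta\,2^\beta\,\Gamma((1+\beta)/2)}, \tag{2.3}$$
and continue $I$ meromorphically. Then $M(n)=\int_0^\pi(1-\cos n\omega)S(\omega)\,d\omega$, where
$$S(\omega)=\frac{2D}{I(\alpha)}\sum_{j\in\mathbb Z}\frac{|\hat w(\omega+2\pi j)|^2}{|\omega+2\pi j|^{1+\alpha}}+\frac{2\sigma^2}{\pi},\qquad \hat w(\xi)=\int e^{i\xi s}w(ds). \tag{2.4}$$
The increments have spectral density $g(\omega)=\frac12(1-\cos\omega)S(\omega)$ on $[-\pi,\pi]$.

### 2.2 Parametric Estimators

Backlund et al. (2015) and Ling et al. (2019) correct fBM for a uniform shutter. For Brownian motion, Berglund (2010) gives the likelihood under a general shutter, and Vestergaard (2016) compares the resulting Cramér-Rao bounds. Optimal estimation for fBM with additive noise, without blur, is studied by Gloter and Hoffmann (2007) and Szymanski and Takabatake (2023).

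When $w$ is known, the rate $N^{-1/2}$ is easily attained in (2.1) for $\alpha<3/2$. Indeed, by (2.2), the ratio $\{M(4n)-M(2n)\}/\{M(2n)-M(n)\}$ is a known, smoothly invertible function of $\alpha$ for a large fixed $n$.

### 2.3 Semiparametric Estimators

The closest results with infinite-dimensional nuisance come from long-memory time series. Giraitis et al. (1997) obtain polynomial minimax rates under finite smoothness. Iouditsky et al. (2001) obtain the rate $\sqrt{\log N/N}$ when the short-memory factor of the spectrum is analytic. Their result does not cover (2.4), where the aliased terms put a term $|\omega|^{1+\alpha}$ into that factor. Theorem 2 below shows that their rate is unattainable here.

Frederiksen et al. (2012) allow both a smooth multiplicative factor and a smooth additive spectrum, as in (2.4). For a range of memory parameters they obtain rates $N^{-1/2+\varepsilon}$ with $\varepsilon$ arbitrarily small. To our knowledge, no earlier result decides whether an unknown shutter permits the rate $N^{-1/2}$.

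## 3 Proposed Method

Let $\Theta$ be a parameter set in which $\alpha$, $D$ and $\sigma$ range over compact subintervals of $(0,3/2)$, $(0,\infty)$ and $[0,\infty)$, the drift $\mu$ is arbitrary, and $w$ ranges over all shutters on a fixed interval $[0,\tau]$ with total variation at most a fixed constant. Put
$$\gamma_\alpha=\frac{\Gamma(1+\alpha/2)}{\Gamma((1+\alpha)/2)},\qquad V(\alpha)=\frac1{4\pi\gamma_\alpha^2},$$
and define the normalized risks
$$\mathcal R_1=\frac{N(\log\log N)^2}{V(\alpha)(\log N)^2}E[(\hat\alpha-\alpha)^2],\qquad \mathcal R_2=\frac{N}{4V(\alpha)(\log N)^2}E[(\log\hat D-\log D)^2].$$
Both theorems involve a constraint $|\alpha-1|\le N^{-b}$. The main case is $b=0$, where the constraint is vacuous.

**Theorem 1.** *Let $0\le b<1/2$, and let $\Theta_N$ be the part of $\Theta$ where $|\alpha-1|\le N^{-b}$. There are estimators $(\hat\alpha,\hat D)$, whose construction depends only on $\Theta$ and $b$, such that*
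$$\limsup_{N\to\infty}\ \sup_{\Theta_N}\mathcal R_i\le(1-2b)^2,\qquad i=1,2.$$

The proof is in Appendix C. The next result, proved in Appendix D, shows that these bounds cannot be improved even in a small neighborhood of the Savin-Doyle model.

**Theorem 2.** *Let $0\le b<1/2$. Fix $\alpha_0\in(0,3/2)$, with $\alpha_0=1$ if $b>0$. Fix also $D_0>0$, $\sigma_0\ge0$, $\tau_0\in(0,1)$ and any sufficiently small $\delta>0$. Let $\mathcal U_N$ consist of the parameters with $\mu=0$, $\sigma=\sigma_0$,*
$$|\alpha-\alpha_0|\le\delta,\qquad|\alpha-1|\le N^{-b},\qquad|\log(D/D_0)|\le\delta,$$
*and with $w$ a probability density on $[0,\tau_0]$ satisfying $|\tau_0w(s)-1|\le\delta$. Then, with the infimum taken over all estimators,*
$$\liminf_{N\to\infty}\ \inf\ \sup_{\mathcal U_N}\mathcal R_i\ge(1-2b)^2,\qquad i=1,2.$$

Whenever $\Theta$ contains such a neighborhood, both normalized minimax risks therefore converge to $(1-2b)^2$.

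The rate has a short explanation. On the integer lags, $G_\alpha(n^{-2})$ is within about $|\alpha-1|K^{-2K}$ of a polynomial of degree $K$ in $n^{-2}$. This reaches the sampling error $N^{-1/2}$ when $K$ is near
$$K_N=\frac{(1-2b)\log N}{4\log\log N}.$$
A polynomial of degree $K$ in $n^{-2}$ can imitate a change in $\alpha$ out to lag $2K^2/\pi$. Only longer timescales remain informative, which leaves an effective sample size of order $N/K_N^2$.

### 3.1 A Weighted MSD Estimator

With $\hat\mu=(Y_N-Y_0)/N$, the drift-subtracted empirical MSD is
$$\hat M(n)=\frac1{N-n+1}\sum_{i=0}^{N-n}(Y_{i+n}-Y_i-n\hat\mu)^2 .$$
Fix $\varepsilon\in(0,1)$, and set
$$K=\lceil(1+\varepsilon)K_N\rceil,\qquad L=(1+\varepsilon)\frac{2K^2}{\pi},\qquad n_0=\lfloor\tau\rfloor+1. \tag{3.1}$$

A *test function* is a smooth compactly supported function $\chi$ on $[0,\infty)$ that is constant on $[0,1]$. Lemma 3 assigns to it weights $q_n(\chi)$ that annihilate $n^{-2},\dots,n^{-2(K-n_0)}$ and sum to $\chi(0)$. We use three choices:

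- the family $\chi_a=\sum_jz_j(a)\chi_j$ of Lemma 4, with $q_n(\chi_a)=\sum_jz_j(a)q_n(\chi_j)$, for $a$ in a compact neighborhood of the range of $\alpha$;
- a nonzero, nonnegative $\chi_*\in C_c^\infty(1,\infty)$;
- a test function $\chi^\circ$ with $\chi^\circ(0)=1$.

For a trial exponent $a$, define
$$\lambda_n(a)=(n/L)^{-a}\{q_n(\chi_a)-x(a)q_n(\chi_*)\},\qquad T(a)=\sum_n\lambda_n(a)\hat M(n),$$
where $x(a)$ is chosen so that $\sum_n\lambda_n(a)=0$. This removes the additive constant in the MSD. Define $T^\circ(a)$ in the same way with $\chi^\circ$ in place of $\chi_a$.

Let $\tilde\alpha=\log_2\{\hat M(2K)/\hat M(K)\}$. We take $\hat\alpha$ to be the zero of $T$ within $1/\log K$ of $\tilde\alpha$, and set
$$\hat D=\tfrac12L^{-\hat\alpha}T^\circ(\hat\alpha).$$
Both estimates are then clipped to their known ranges. They are given fixed values if any step is undefined or the zero is not unique. Theorem 1 is obtained by letting $\varepsilon\to0$ slowly.

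### 3.2 Nearly Viscous Fluids

Since $V(1)=\pi^{-2}$, the minimax root mean squared error for $\alpha$ on $|\alpha-1|\le N^{-b}$, $0<b<1/2$, is asymptotic to
$$\frac{1-2b}{\pi}\cdot\frac{\log N}{\sqrt N\log\log N}.$$
The Brownian simplification is therefore lost under polynomially small departures from $\alpha=1$.

**Remark.** Detecting anomalous diffusion carries no logarithmic cost. For a large fixed $n$, (2.2) shows that $M(n)-2M(2n)+M(3n)$ vanishes at $\alpha=1$ and has absolute value at least $c|\alpha-1|$ on $\Theta$. By (C.1), its empirical version has error $O(N^{-1/2})$. Thresholding it gives a consistent test of $\alpha=1$ against $|\alpha-1|\ge\rho_N$, uniformly in the shutter, whenever $\sqrt N\rho_N\to\infty$.

## 4 Discussion

We have found the first-order minimax cost of an unknown shutter in model (2.1). Calibrating the shutter to a fixed tolerance does not reduce this asymptotic cost. Conversely, allowing negative weights, leakage across a bounded number of frames, unknown static noise and linear drift does not increase it.

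The results are asymptotic and $K_N$ grows very slowly, so we make no claim that the constants are accurate at experimental trajectory lengths. We have not treated $\alpha\ge3/2$, or autoregressive filters, whose kernels have unbounded support. For $b>0$ the estimator uses the value of $b$, and adaptation to $b$ is left open.

## Appendix A Calculations for Polynomials in the Inverse Lag

Throughout the appendices, $C$ and $c$ are positive constants that may depend on $\varepsilon$, $b$, the parameter bounds and fixed auxiliary functions. We write $O(K^{-\infty})$ for a quantity that is $O(K^{-r})$ for every $r$. Let $\mathcal P_K$ be the real polynomials of degree at most $K$ in $n^{-2}$, regarded as functions of $n$, so that $P(\infty)$ is the constant term.

### A.1 Interpolation

**Lemma 1.** *Let $f$ be analytic with $|f|\le1$ on $|x|\le r_0$, where $r_0>n_0^{-2}$. The polynomial interpolating $f$ at $0,n_0^{-2},(n_0+1)^{-2},\dots,J^{-2}$ has coefficients bounded by $C^J$. Its error at every point $n^{-2}$, $n\ge n_0$, is at most $C^J/(J!)^2$.*

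*Proof.* By Cauchy's formula, divided differences of order $j$ at points of $[0,n_0^{-2}]$ are bounded by $C^{j+1}$. Newton's formula then bounds the coefficients. The error vanishes for $n\le J$, and for $n>J$ it is at most $C^J\prod_{j=n_0}^Jj^{-2}$. ∎

### A.2 Lommel Polynomials

We use the following classical facts (Dickinson, 1954; Olver et al., 2010, §§10.49, 10.54). The Bessel polynomials are
$$y_l(x)=\sum_{j=0}^l\frac{(l+j)!}{(l-j)!\,j!}\Big(\frac x2\Big)^j,$$
and they satisfy
$$y_l(x)y_l(-x)=\sum_{j=0}^l\binom{2j}{j}\frac{(l+j)!}{(l-j)!}\Big(-\frac{x^2}4\Big)^j. \tag{A.1}$$
For $l\ge1$ and real $x$, put $e_l(x)=\sqrt{(2l+1)/3}\,\operatorname{Re}\{i^{1-l}y_l(ix)\}$. These polynomials have degree $l-1$ and form an orthonormal basis for the probability measure with mass $3x^2$ at each point $x=1/(\pi n)$, $n\in\mathbb Z\setminus\{0\}$. (This is Parseval's identity for the Fourier series of the Legendre polynomials.) With $e_0=0$,
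$$xe_l=d_le_{l+1}+d_{l-1}e_{l-1},\qquad d_l=\{(2l+1)(2l+3)\}^{-1/2}. \tag{A.2}$$

Set $c_k(n)=\operatorname{Re}y_{2k+1}(i/(\pi n))$. Then $c_k\in\mathcal P_k$, $c_k(\infty)=1$, and
$$\sum_{n\ge1}n^{-2}c_j(n)c_k(n)=\frac{\pi^2\delta_{jk}}{2(4k+3)}. \tag{A.3}$$
Since $(l+j)!/(l-j)!\le(l+\frac12)^{2j}$, the coefficient of $n^{-2j}$ in $c_k$ is bounded by $u_k^{2j}/(2j)!$, where $u_k=(2k+\frac32)^2/(2\pi)$. Together with (A.3), this gives
$$|c_k(n)|\le\min\{2n,\cosh(u_k/n)\}\le C(k+1)^2. \tag{A.4}$$

The next two lemmas show that $\mathcal P_K$ behaves like the space of functions of $1/n$ with frequencies below $2K^2/\pi$.

**Lemma 2.** *For large $K$ and $0\le u\le(1-\varepsilon)2K^2/\pi$, there is $P_u\in\mathcal P_K$, measurable in $u$, with*
$$|\cos(u/n)-P_u(n)|\le Cu^2e^{-cK}n^{-4},\qquad n\ge1.$$
*In particular $P_u(\infty)=1$. The coefficients of $P_u-1$ are bounded by $u^2(CK)^{2K}$.*

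*Proof.* For $u\le1$ take the Taylor polynomial. For $u>1$ we use exponential weights, in the manner of Combes and Thomas (1973). Let $\psi_l(u)=\langle e^{i\pi ux},e_l\rangle$. By (A.2),
$$\psi_l'=i\pi(d_l\psi_{l+1}+d_{l-1}\psi_{l-1}),\qquad\psi_l(0)=\delta_{l1}.$$
Fix $m\ge2K$ and $t>0$. Put $\phi_l=t\min(l,m)^2/m$ and $U=\sum_le^{2\phi_l}|\psi_l|^2$. Since $d_l\le1/(2l+1)$ and $\phi_{l+1}-\phi_l\le\min\{2t,\,t(2l+1)/m\}$,
$$U'=2\pi\sum_ld_l(e^{2\phi_{l+1}}-e^{2\phi_l})\operatorname{Im}(\bar\psi_l\psi_{l+1})\le4\pi\max_l\{d_l\sinh(\phi_{l+1}-\phi_l)\}\,U\le\frac{2\pi\sinh2t}{m}U.$$
As $2\pi u\le(1-\varepsilon)m^2$, it follows that
$$|\psi_m(u)|\le\exp\{t/m-tm+\tfrac12(1-\varepsilon)m\sinh2t\}\le Ce^{-cm}$$
for a sufficiently small fixed $t$.

Hence $\cos(u/n)=\sum_kz_kc_k(n)$, with $|z_k|\le\sqrt{4k+3}$ for all $k$ and $|z_k|\le Ce^{-ck}$ for $k>K$. Define $P_u$ by replacing each $c_k$ with $k>K$ by its first two terms. This changes $c_k(n)$ by at most $Ck^{10}n^{-4}$, by the coefficient bound for $n\ge u_k$ and by (A.4) for $n<u_k$. The error bound follows. The bound on the coefficients follows from $u_K^{2j}/(2j)!\le(CK)^{2K}$ for $j\le K$. ∎

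For a test function $\chi$, define the even Schwartz function
$$\Psi_\chi(v)=\frac2\pi\int_0^\infty\chi(u)\cos(uv)\,du .$$

**Lemma 3.** *Let $L=(1+\varepsilon)2K^2/\pi$. For large $K$ there are weights $q_n=q_n(\chi)$, vanishing unless $n_0\le n\le e^K$, such that*
$$\sum_nq_nP(n)=\chi(0)P(\infty)\qquad\text{for all }P\in\mathcal P_{K-n_0}, \tag{A.5}$$
*and, for $n\le e^K$,*
$$q_n=\{1+O(n^{-2})\}Ln^{-2}\Psi_\chi(L/n)+O(K^{-\infty}n^{-2}). \tag{A.6}$$

*Proof.* We first show that, uniformly in $k\le K$,
$$\sum_{n\ge1}Ln^{-2}\Psi_\chi(L/n)c_k(n)=\chi(0)+O(K^{-\infty}). \tag{A.7}$$
Write $l=2k+1$ and $y_l(x)=\prod_{j=1}^l(1+r_jx)$. Then $\sum r_j=l(l+1)/2$. Also $|r_j|\le2l+1$, because (A.1) has no zero in $|x|\le1/(2l+1)$. Using $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we find that the even polynomial $f(v)=c_k(L/v)$ satisfies
$$|f(v)|\le\exp\{(1-\varepsilon/3)|\operatorname{Im}v|+C_0|v|^2/K\},\qquad v\in\mathbb C.$$
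Fix an integer $r\ge1$, and put $f_r(v)=f(v)e^{-z}\sum_{j<r}z^j/j!$ with $z=(C_0+2)v^2/K$. Then
$$|f_r(x+iy)|\le C_r\exp\{(1-\varepsilon/3)|y|-x^2/K+Cy^2/K\}. \tag{A.8}$$

For real $v$ we have $|f-f_r|\le|f|z^r$. By (A.4), replacing $f$ by $f_r$ therefore changes the sum in (A.7) by $O(K^{2-r})$.

By (A.8) and Cauchy's estimates, each derivative of $f_r$ is bounded on $\mathbb R$ uniformly in $K$. The function $t^{-2}(\Psi_\chi f_r)(1/t)$ is thus smooth on $\mathbb R$, and each of its derivatives is bounded in $L^1$. By Poisson summation, the modified sum equals $\int_0^\infty\Psi_\chi f_r\,dv+O(K^{-\infty})$.

This integral is $\int_0^\infty\chi F\,du$, where $F(u)=\frac2\pi\int_0^\infty f_r(v)\cos(uv)\,dv$ has integral $f_r(0)=1$. Shifting the Fourier contour to $\operatorname{Im}v=cKu$ and using (A.8) gives $|F(u)|\le C_r\sqrt Ke^{-c'Ku^2}$ for $u\ge1$. Since $\chi$ is constant on $[0,1]$ and $r$ is arbitrary, (A.7) follows.

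Now truncate the weights in (A.7) to $n\le e^K$. By (A.4), this changes (A.3) and (A.7) by $O(K^Ce^{-K})$ for indices up to $K$. We can therefore make all $K+1$ identities (A.7) exact by adding to the weights $n^{-2}\sum_{k\le K}z_kc_k(n)$, $n\le e^K$, with $z_k=O(K^{-\infty})$. Finally, multiply the weights by $\prod_{1\le j<n_0}(1-j^2n^{-2})$. ∎

By (A.6) and convergence of Riemann sums, uniformly for $s$ in compact subsets of $(-\infty,1)$,
$$\sum_n|q_n|(n/L)^s=O(1),\qquad\sum_nq_n(n/L)^s\to\Lambda_\chi(s):=\int_0^\infty\Psi_\chi(v)v^{-s}dv. \tag{A.9}$$
The derivatives in $s$ converge in the same way.

## Appendix B Calculation of the Minimax Constant

For $0<\alpha<3/2$, let
$$\Omega(s)=\frac{\alpha}{\alpha+s}\cdot\frac{\Gamma(1-\frac{\alpha+s}2)\,\Gamma(1+\frac\alpha2)}{\Gamma(1-\frac\alpha2)\,\Gamma(1+\frac{\alpha-s}2)}.$$
In the half-plane $\operatorname{Re}s<2-\alpha$, this function has no zeros, and its only pole is a simple one at $-\alpha$. Moreover $\Omega(0)=1$, and $|\Omega(s)|\asymp|s|^{-1-\alpha}$ as $|s|\to\infty$ in that half-plane.

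On the line $\operatorname{Re}s=\frac12$ we have $\bar s=1-s$. Hence (2.3) and the reflection formula give
$$\Big|\frac{I(\alpha+s)}{I(\alpha)}\Big|=\frac{|\Omega(s)|}{\sqrt2\,\gamma_\alpha},\qquad\Big|\Gamma(s)\cos\frac{\pi s}2\Big|^2=\Big|\Gamma(1-s)\sin\frac{\pi s}2\Big|^2=\frac\pi2. \tag{B.1}$$
Write $\|F\|^2=\frac1{2\pi}\int|F(\frac12+iy)|^2dy$, so that $\|1/s\|=\|1/(1-s)\|=1$.

Fix a smooth probability density $\eta_0$ compactly supported in $(0,\varepsilon/2)$, and put $\eta(s)=\int\eta_0(y)e^{sy}dy$. Then $\eta(0)=1$, and $\eta$ decreases faster than any power of $|s|$ in every left half-plane. On the line, $|\eta|^2\le e^{\varepsilon/2}<1+\varepsilon$.

### B.1 The Optimal Weights

For $\chi\in C_c^\infty(1,\infty)$, let
$$\varphi_{\alpha,\chi}(\xi)=\frac{\xi^{-1-\alpha}}{I(\alpha)}\int_0^\infty(1-\cos\xi t)\,t^{-2-\alpha}\Psi_\chi(1/t)\,dt .$$

**Lemma 4.** *On any compact subinterval of $(0,3/2)$ there is a finite sum $\chi_a=\sum_jz_j(a)\chi_j$, with $z_j$ smooth and $\chi_j\in C_c^\infty(1,\infty)$, such that*
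$$\Lambda_{\chi_a}(0)=\Lambda_{\chi_a}(-a)=0,\qquad\Lambda_{\chi_a}'(0)=1,\qquad\int_0^\infty\varphi_{a,\chi_a}^2\le\frac{1+\varepsilon}{\pi\gamma_a^2}.$$

*Proof.* Put $\tilde\chi(s)=\int_1^\infty\chi(u)u^{s-1}du$. The Mellin transform of the cosine and analytic continuation give
$$\Lambda_\chi(s)=\frac2\pi\Gamma(1-s)\sin\frac{\pi s}2\;\tilde\chi(s),\qquad\operatorname{Re}s<1. \tag{B.2}$$
By Fubini's theorem, $\int\varphi_{\alpha,\chi}(\xi)\xi^{-s}d\xi=I(\alpha+s)\Lambda_\chi(s)/I(\alpha)$ on the line. Plancherel's theorem and (B.1) yield
$$\int_0^\infty\varphi_{\alpha,\chi}^2=\frac{\|\Omega\tilde\chi\|^2}{\pi\gamma_\alpha^2}.$$
For a single $\alpha$, we thus need $\tilde\chi(0)=1$, $\tilde\chi(-\alpha)=0$ and $\|\Omega\tilde\chi\|^2<1+\varepsilon$.

The function $\eta(s)/\{(1-s)\Omega(s)\}$ has these three properties. It is analytic and rapidly decreasing in $\operatorname{Re}s\le\frac12$, so by the Paley-Wiener theorem it equals $\tilde\chi$ for a real $\chi\in L^2(1,\infty)$. All three functionals are continuous on $L^2(1,\infty)$, and the two linear ones are independent. We may therefore approximate $\chi$ by an element of $C_c^\infty(1,\infty)$ with the same three properties.

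For $a$ near $\alpha$, we maintain the linear constraints by adding small multiples, smooth in $a$, of two fixed functions. The strict inequality persists by continuity. For each $a$ the admissible $\chi$ form a convex set, so a finite partition of unity completes the proof. ∎

### B.2 The Least Favorable Direction

Let $\mathcal S$ be the space of smooth functions $R$ on $(0,\infty)$ for which all the seminorms
$$\sup_vv^x|(v\partial_v)^jR(v)|,\qquad x>\tfrac18,\quad j\ge0,$$
are finite. The Mellin transform $R^*(s)=\int R(v)v^{s-1}dv$ identifies $\mathcal S$ with the functions analytic in $\operatorname{Re}s>\frac18$ that decrease rapidly in each closed vertical strip there.

Define $\mathcal T_\alpha R$ by $(\mathcal T_\alpha R)^*(s)=I(\alpha)R^*(s)/I(\alpha+s)$. By (2.3), the multiplier is analytic in $\operatorname{Re}s>0$ and grows polynomially in strips. Hence $(\alpha,R)\mapsto\mathcal T_\alpha R$ is continuous into $\mathcal S$. Mellin inversion on $\operatorname{Re}s=\frac12$ gives
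$$t^\alpha R(1/t)=\frac1{I(\alpha)}\int_0^\infty(1-\cos\xi t)\,\xi^{-1-\alpha}\,\mathcal T_\alpha R(\xi)\,d\xi. \tag{B.3}$$

A *cutoff* is a smooth real function $\rho$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $0\le\beta<2$, let
$$H_{\rho,\beta}(v)=\int_0^\infty\cos(uv)\{1-\rho(u)\}u^{-1-\beta}du .$$
Its Mellin transform is
$$-\frac{\Gamma(s)\cos(\pi s/2)}{\beta+s}\int\rho'(u)u^{-\beta-s}du,$$
which is analytic in $\operatorname{Re}s>0$ and rapidly decreasing in strips. Consequently,
$$(\theta,\beta)\mapsto v^{-\theta}H_{\rho,\beta}(v)\quad\text{is a smooth map from }[0,\tfrac1{16}]\times[0,2)\text{ into }\mathcal S. \tag{B.4}$$

**Lemma 5.** *For each $\alpha\in(0,3/2)$ there are cutoffs $\rho_1,\rho_2$ and a real $\kappa$ such that $R=H_{\rho_1,0}+\kappa H_{\rho_2,\alpha}$ satisfies*
$$\int_0^\infty(\mathcal T_\alpha R)^2\le(1+\varepsilon)\pi\gamma_\alpha^2.$$

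*Proof.* Let $A$ be smooth, vanish near $0$, and equal $u^{-1}+\kappa u^{-1-\alpha}$ on $[1,\infty)$. Then $R(v)=\int_0^\infty A(u)\cos(uv)\,du$ has the required form, with $\rho_2$ any cutoff and $\rho_1$ determined by $A$. With $A^\dagger(s)=\int A(u)u^{-s}du$, (B.1) gives
$$\int_0^\infty(\mathcal T_\alpha R)^2=\pi\gamma_\alpha^2\,\|A^\dagger/\Omega\|^2 .$$

Consider the smooth real function
$$A_0(u)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\frac{\eta(s)\Omega(s)}{s}u^{s-1}ds ,$$
for which $\|A_0^\dagger/\Omega\|^2=\|\eta/s\|^2<1+\varepsilon$. For $u\ge1$, moving the contour to the left gives $A_0(u)=u^{-1}+\kappa u^{-1-\alpha}$ for some $\kappa$. Moving it to $\operatorname{Re}s=x\in(\frac12,2-\alpha)$ gives $(u\partial_u)^jA_0=O(u^{x-1})$ as $u\to0$.

Since $|1/\Omega|\le C|s|^3$ on the line, $\|A^\dagger/\Omega\|\le C\sum_{j\le3}\|(u\partial_u)^jA\|_{L^2}$. Cutting $A_0$ off smoothly in a small enough neighborhood of $0$ therefore preserves the strict inequality. ∎

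## Appendix C Proof of Theorem 1

Take $K$ and $L$ from (3.1), so that $e^K=N^{o(1)}$. All bounds below are uniform over $\Theta_N$. Since $\hat M$ does not depend on $\mu$, we set $\mu=0$.

**Step 1: sampling error.** By (2.2), the increment autocovariance satisfies $r(j)=O((1+|j|)^{\alpha-2})$. It is thus square summable with a polynomial tail. Let $\hat r(j)=N^{-1}\sum_{i=0}^{N-1}\Delta Y_i\Delta Y_{i+j}$, extending the process beyond time $N$ for this purpose. For $n\le e^K$,
$$\hat M(n)=\sum_{|j|<n}(n-|j|)\hat r(|j|)+O_{L^2}(N^{-1/2-c}).$$
Indeed, end effects contribute $N^{-1+o(1)}$ and drift subtraction contributes $N^{\alpha-2+o(1)}$.

The Gaussian fourth-moment formula gives, for $0\le j,k\le e^K$,
$$\begin{aligned}N\operatorname{cov}(\hat r(j),\hat r(k))&=\sum_{|m|<N}\Big(1-\frac{|m|}N\Big)\{r(m)r(m+k-j)+r(m+k)r(m-j)\}\\&=4\pi\int_{-\pi}^\pi\cos(j\omega)\cos(k\omega)g(\omega)^2d\omega+O(N^{-c}).\end{aligned}$$
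The second line follows from Parseval's identity, with the error bounded by splitting the sum at $|m|=\sqrt N$. Hence, for weights on $n\le e^K$ with $\sum|\lambda_n|\le N^{o(1)}$,
$$N\,E\Big[\Big(\sum_n\lambda_n\{\hat M(n)-M(n)\}\Big)^2\Big]=2\pi\int_0^\pi\Big\{\sum_n\lambda_n(1-\cos n\omega)\Big\}^2S(\omega)^2d\omega+O(N^{-c}). \tag{C.1}$$

In particular, $\hat M(n)-M(n)$ has $L^2$ norm at most $N^{-1/2+o(1)}$. All $L^p$ norms of a quadratic polynomial in Gaussian variables are comparable, so the event
$$\mathcal E=\Big\{\max_{n\le e^K}|\hat M(n)-M(n)|\le N^{-1/4}\Big\}$$
has probability $1-O(N^{-2})$. Its complement contributes negligibly to the risk of the clipped estimates.

**Step 2: slope and bias.** By (B.2), $\Lambda_{\chi_*}(-a)\ne0$. Lemma 4 and (A.9) then show that $x(a)\to0$ in $C^1$. Put $T_0(a)=\sum_n\lambda_n(a)M(n)/(2DL^\alpha)$. Since the weights sum to zero,
$$T_0(a)=\sum_n\{q_n(\chi_a)-x(a)q_n(\chi_*)\}(n/L)^{\alpha-a}G_\alpha(n^{-2}).$$
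By (A.9), $T_0(a)-\Lambda_{\chi_a}(\alpha-a)\to0$ in $C^1$ for $a$ near $\alpha$. Thus $T_0'(a)=-1+o(1)$ for $|a-\alpha|\le2/\log K$.

Apply Lemma 1 to a multiple of $G_\alpha-1$ with $J=K-1$, and use (A.5). This gives
$$|T_0(\alpha)|\le|\alpha-1|\,C^K/(K!)^2\le N^{-b-(1+\varepsilon)(1/2-b)+o(1)}=O(N^{-1/2-c}). \tag{C.2}$$

On $\mathcal E$ we have $\tilde\alpha-\alpha=O(K^{-c})$, and $T/(2DL^\alpha)-T_0=O(N^{-1/5})$ in $C^1$. So $T$ has exactly one zero in the search interval, and before clipping
$$\hat\alpha-\alpha=\{1+o(1)\}\,\frac{T(\alpha)}{2DL^\alpha}\qquad\text{on }\mathcal E. \tag{C.3}$$

**Step 3: variance.** Let $\Phi(\xi)=\sum_n\lambda_n(\alpha)\{1-\cos(n\xi/L)\}$. By (C.1) and (C.2),
$$\frac NL\,E\Big[\Big(\frac{T(\alpha)}{2DL^\alpha}\Big)^2\Big]=2\pi\int_0^{\pi L}\Big\{\frac{\Phi(\xi)S(\xi/L)}{2DL^{1+\alpha}}\Big\}^2d\xi+o(1).$$
By (2.4) and (A.6), the expression in braces tends to $\varphi_{\alpha,\chi_\alpha}(\xi)$. It is dominated by $C\xi^{-1-\alpha}\min(1,\xi^p)$, where $p=\alpha+\frac12+c\le2$ with $c$ small. To see this, use $1-\cos z\le2\min(1,z^p)$ and (A.9). The dominating function is square integrable, so Lemma 4 and (C.3) give
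$$E[(\hat\alpha-\alpha)^2]\le\{1+\varepsilon+o(1)\}\frac{2L}{N\gamma_\alpha^2}.$$
Substituting (3.1) yields $\mathcal R_1\le(1+\varepsilon)^4(1-2b)^2+o(1)$.

**Step 4: the diffusivity.** For $T^\circ$, the coefficient corresponding to $x(a)$ is bounded in $C^1$. Since $\chi^\circ(0)=1$, the same bias and domination arguments give $T^\circ(\alpha)/(2DL^\alpha)=1+O_{L^2}(\sqrt{L/N})$. On $\mathcal E$, this ratio tends to one, and $T^\circ(a)/(2DL^\alpha)$ has bounded derivative near $\alpha$. Hence, on $\mathcal E$,
$$\log\hat D-\log D=-(\hat\alpha-\alpha)\log L+O_{L^2}\big(\sqrt{L/N}\big).$$
As $\log L\sim2\log\log N$, the bound on $\mathcal R_1$ also holds for $\mathcal R_2$. A diagonal choice $\varepsilon=\varepsilon_N\to0$ completes the proof. ∎

## Appendix D Proof of Theorem 2

### D.1 Constructing Shutters

**Lemma 6.** *There is a probability density $w_0$ on $[0,\tau_0]$ with the following property. Let $J\asymp\log N/\log\log N$, and let $a\ne1$ lie in a fixed compact subset of $(0,3/2)$. Let $P\in\mathcal P_J$ have $P(\infty)=0$ and coefficients bounded by $|a-1|N^{-c}$, and let $|z|\le N^{-c}$. Then for large $N$ there is a probability density $w$ on $[0,\tau_0]$ with $|\tau_0w-1|\le\delta$ and*
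$$m_{a,w}(n)=m_{a,w_0}(n)+n^aP(n)+z+O(N^{-20}),\qquad n\ge1.$$

*Proof.* We first construct a perturbation $f$ of $w_0*\check w_0$, and then take a convolution square root.

Write $P(n)=\sum_kp_kn^{-2k}$, and choose $J'\asymp\log N$ with $\tau_0^{2J'}\le N^{-20}$. We seek an even $f\in C^2(\mathbb R)$, supported in $[-\tau_0,\tau_0]$, with $\|f\|_{C^2}\to0$ and
$$\binom a{2k}\int u^{2k}f(u)\,du=p_k\quad(0\le k\le J'),\qquad\int|u|^af(u)\,du=-z. \tag{D.1}$$

Give the even polynomials of degree at most $2J'$ the supremum norm on $[-\tau_0,\tau_0]$. Any linear functional $\ell$ on this space is represented by integration against $(\tau_0^2-u^2)_+^3Q(u)$, for some $Q$ in the space. By Markov's inequality, the supremum, $C^2$ and weighted $L^2$ norms on the space are comparable up to powers of $J'$. The representing function therefore has $C^2$ norm at most $(J')^C\|\ell\|$.

For a polynomial of norm one, the coefficient of $u^{2k}$ is bounded by $(2J'/\tau_0)^{2k}/(2k)!$, by V. Markov's coefficient inequality (see Borwein and Erdélyi, 1995). For $k\le J$ this is at most $(CJ'/J)^{2J}=N^{o(1)}$. Also $|\binom a{2k}|\ge c|a-1|k^{-3}$ for $k\ge1$, and $p_k=0$ for $k>J$. The moment conditions in (D.1) thus define a functional of norm at most $N^{-c+o(1)}$. Let $f_1$ represent it.

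For the last condition, fix an even $\zeta\in C_c^\infty(-1,1)$ with $\int\zeta=0$ and $\int|u|^a\zeta\ge c$. Put $\zeta_x(u)=x^{-1-a}\zeta(u/x)$. Integration against $\zeta_x$ is a functional of norm $O(x^{2-a}J'^4)$. Subtract its representing function from $\zeta_x$, and take $x$ to be a large negative power of $J'$. The result $f_2$ has vanishing moments up to order $2J'$, and satisfies $\int|u|^af_2\ge c/2$ and $\|f_2\|_{C^2}=N^{o(1)}$. Adding a suitable multiple of $f_2$ to $f_1$ gives $f$.

By (2.2) and (D.1), it remains to solve $w*\check w=w_0*\check w_0+f$. We use Wiener-Hopf factorization (Krein, 1958). Take $w_0(s)\propto e^{-\lambda s}$ on $[0,\tau_0]$, with $\lambda>0$ so small that $|\tau_0w_0-1|\le\delta/2$. Then
$$\frac1{\hat w_0(\xi)}\propto(\lambda-i\xi)\sum_{j\ge0}e^{-j\lambda\tau_0}e^{ij\tau_0\xi}.$$
So $w_0$ has a convolution inverse that is a distribution supported on $[0,\infty)$. Moreover, $\hat f/|\hat w_0|^2$ is the transform of a real even function with $L^1$ norm $O(\|f\|_{C^2})$.

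By the logarithmic series, $1+\hat f/|\hat w_0|^2=e^{\hat k}$ for a real even $k$ with $\|k\|_{L^1}\to0$ and $\hat k(0)=0$. Let $k_\pm$ be the restrictions of $k$ to the two half-lines, and define $\hat w=\hat w_0e^{\hat k_+}$. Then $w$ is real, has mass one, and is supported on $[0,\infty)$. It satisfies $\|w-w_0\|_\infty\to0$ and $|\hat w|^2=|\hat w_0|^2+\hat f$. Finally,
$$\hat w=\big(|\hat w_0|^2+\hat f\big)\,e^{-\hat k_-}\big/\,\overline{\hat w_0}$$
shows that $w$ is also supported on $(-\infty,\tau_0]$. ∎

### D.2 A Bound on the Fisher Information

**Lemma 7.** *Let $g$ be the increment spectral density of a model in $\mathcal U_N$, and let $h$ be real and even with $|h(\omega)|\le C|\omega|^{-1/6}$. Let $W$ and $\dot W$ be the $N\times N$ Toeplitz matrices with spectral densities $g$ and $gh$. Then, uniformly,*
$$\tfrac12\operatorname{tr}\{(W^{-1}\dot W)^2\}\le\{1+o(1)\}\frac N{2\pi}\int_0^\pi h^2\,d\omega+O(N^{11/12}).$$

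*Proof.* For $|\omega|\le\pi$ we have $|\hat w(\omega)|\ge\cos(\pi\tau_0/2)>0$. By (2.4), the functions $|\omega|^{1+\alpha}S(\omega)$ are therefore equicontinuous and uniformly bounded above and below on $[-\pi,\pi]$.

The matrix $W^{-1}\dot W$ represents multiplication by $h$ in $L^2(g)$, compressed to the polynomials $p(e^{i\omega})$ of degree less than $N$. Bessel's inequality gives
$$\operatorname{tr}\{(W^{-1}\dot W)^2\}\le\int_{-\pi}^\pi h^2\varrho\,d\omega,\qquad\varrho(\omega)=g(\omega)\sup_p\frac{|p(e^{i\omega})|^2}{\int|p|^2g}.$$
We bound $\varrho$ by standard arguments for Christoffel functions (cf. Máté et al., 1991).

First let $|\omega_0|\ge N^{-1/8}$. Put $m=\lfloor\sqrt N\rfloor$ and $Q(z)=(1-z)\{(1+ze^{-i\omega_0})/2\}^m$, so that
$$|Q(e^{i\omega})|^2/g(\omega)=4\cos^{2m}\{(\omega-\omega_0)/2\}/S(\omega).$$
This is everywhere at most $1+o(1)$ times its value at $\omega_0$. Indeed, $S(\omega)/S(\omega_0)\to1$ within distance $N^{-1/6}$ of $\omega_0$ on the circle, and elsewhere the cosine factor is at most $\exp(-cN^{1/6})$. The inequality $|pQ(e^{i\omega_0})|^2\le\frac{N+m+1}{2\pi}\int|pQ|^2$ now gives $\varrho(\omega_0)\le\{1+o(1)\}N/(2\pi)$.

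For general $\omega$, reflect the zeros of $p$ out of the open unit disc, which leaves $|p|$ unchanged on the circle. With $t=1-1/N$ we then have $|p(te^{i\omega})|^2\ge t^N|p(e^{i\omega})|^2$. The $H^2$ point evaluation bound for $p(z)(1-z)^{(1-\alpha)/2}$ gives
$$|p(te^{i\omega})|^2\,|1-te^{i\omega}|^{1-\alpha}\le CN\int|p|^2g.$$
Thus $\varrho(\omega)\le CN\{1+(N|\omega|)^{-1/2}\}$, and the range $|\omega|<N^{-1/8}$ contributes $O(N^{11/12})$. ∎

### D.3 The Least Favorable Path

If $b=0$, we may move $\alpha_0$ slightly and reduce $\delta$ so that $\alpha_0\ne1$, and we set $\alpha=\alpha_0$. If $b>0$, we set $\alpha=1-N^{-b}/2$. Let
$$K=\lfloor(1-\varepsilon)K_N\rfloor,\qquad L=(1-\varepsilon)\frac{2K^2}\pi,\qquad\theta_N=N^{-1/2}(\log N)^2 .$$
We construct models with exponent $a=\alpha+\theta$ for $\theta\in[\theta_N,2\theta_N]$, so that $cN^{-b}\le|a-1|\le N^{-b}$. All bounds are uniform in $\theta$. From now on, $G_\beta$ and $\nu_\beta$ refer to the shutter $w_0$ of Lemma 6.

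**Step 1: a target MSD.** Take $\rho_1,\rho_2,\kappa$ and $R$ from Lemma 5 at $\alpha_0$, and write $H_{i,\beta}=H_{\rho_i,\beta}$. Using Lemma 2, define elements of $\mathcal P_K$ by
$$Q_{i,\beta}(n)=H_{i,\beta}(0)+\int_0^1\{1-P_{Lu}(n)\}\rho_i(u)u^{-1-\beta}du,\qquad0<\beta\le\tfrac32 .$$
With $v=L/n$, (2.3) gives
$$Q_{i,\beta}(n)=I(\beta)v^\beta+H_{i,\beta}(v)+E_{i,\beta}(n), \tag{D.2}$$
where $E_{i,\beta}(n)=\int_0^1\{\cos(uv)-P_{Lu}(n)\}\rho_i(u)u^{-1-\beta}du$. By Lemma 2, both $E_{i,\beta}(n)$ and its $\beta$-derivative are $O(K^{-\infty}n^{-4})$.

The function $\iota(\theta)=1/I(\theta)$ is smooth at zero, with $\iota(0)=0$ and $\iota'(0)=1$. Define
$$F_\theta(n)=\iota(\theta)\{G_\alpha(n^{-2})Q_{1,\theta}(n)+\kappa Q_{2,a}(n)\},$$
$$M_\theta(n)=2\sigma_0^2+2D_0\{L^{-\theta}n^aF_\theta(n)-\kappa\,\iota(\theta)I(a)L^\alpha-\nu_\alpha\}. \tag{D.3}$$
Let $M_0$ be the MSD of the model $(\alpha,D_0,w_0,\sigma_0)$. Substituting (D.2) gives the exact identity
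$$M_\theta(n)=M_0(n)+2D_0n^\alpha v^{-\theta}\iota(\theta)\big[G_\alpha(n^{-2})\{H_{1,\theta}(v)+E_{1,\theta}(n)\}+\kappa\{H_{2,a}(v)+E_{2,a}(n)\}\big]. \tag{D.4}$$

**Step 2: realizing the target.** Since $\theta H_{1,\theta}(0)=-\int\rho_1'(u)u^{-\theta}du$, the constant term $F_\theta(\infty)$ is $1+O(\theta)$ and has bounded derivative. Set $D_\theta=D_0L^{-\theta}F_\theta(\infty)$. Then $D_\theta\to D_0$ and
$$\partial_\theta\log D_\theta=-\log L+O(1). \tag{D.5}$$
By (D.3),
$$\frac{M_\theta(n)-2\sigma_0^2}{2D_\theta}=m_{a,w_0}(n)+n^a\Big\{\frac{F_\theta(n)}{F_\theta(\infty)}-G_a(n^{-2})\Big\}+z,$$
where $z=O(\theta L^2)$ does not depend on $n$.

The expression in braces vanishes at $n=\infty$. It has the form $(G_\alpha-G_a)+G_\alpha p_1+p_2$, where by Lemma 2 the polynomials $p_1,p_2\in\mathcal P_K$ have coefficients bounded by $\theta(CK)^{2K}$. Also $G_\alpha-G_a=O(\theta)$ on a fixed disc of radius greater than one, because $\tau_0<1$.

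Replace $G_\alpha-G_a$ and $G_\alpha$ by the interpolants of Lemma 1, with $n_0=1$ and $J$ a large constant multiple of $K$. The error is $O(N^{-20})$. The resulting polynomial has degree $O(K)$, zero constant term, and coefficients bounded by
$$\theta(CK)^{2K}=N^{-1/2+(1-\varepsilon)(1/2-b)+o(1)}\le|a-1|N^{-c}.$$
Lemma 6 therefore gives a model $(a,D_\theta,w_\theta,\sigma_0)$ in $\mathcal U_N$ whose MSD is $M_\theta(n)+O(N^{-18})$ for $1\le n\le N$.

Let $W_\theta$ be the increment covariance matrix of this model, and $S_\theta$ its function (2.4). Let $\Sigma_\theta$ be the Toeplitz matrix with entries
$$\tfrac12\{M_\theta(|j+1|)+M_\theta(|j-1|)-2M_\theta(|j|)\},\qquad M_\theta(0)=0 .$$
The increment spectral density is at least $c\omega^2$, so the least eigenvalue of $W_\theta$ is at least $cN^{-2}$. It follows that
$$\|W_\theta^{-1/2}(\Sigma_\theta-W_\theta)W_\theta^{-1/2}\|_{\mathrm{HS}}=O(N^{-15}). \tag{D.6}$$
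Thus $\Sigma_\theta$ is positive definite, and $\mathcal N(0,\Sigma_\theta)$ is within $O(N^{-15})$ of $\mathcal N(0,W_\theta)$ in total variation. Estimators may be clipped to the bounded parameter range. It therefore suffices to prove the lower bounds for the smooth family $\mathcal N(0,\Sigma_\theta)$.

**Step 3: information along the path.** Let $\bar G(y)$ be $G_\alpha(y^2)$ times a fixed smooth function that equals one on $[-1,1]$ and is compactly supported in $|y|<1/\tau_0$. Differentiating (D.4) gives
$$\partial_\theta M_\theta(n)=2D_0n^\alpha R_{\theta,N}(L/n)+t_n,\qquad\sum_n|t_n|=O(K^{-\infty}),$$
where
$$R_{\theta,N}(v)=\partial_\theta\big[\iota(\theta)v^{-\theta}\{\bar G(v/L)H_{1,\theta}(v)+\kappa H_{2,\alpha+\theta}(v)\}\big].$$
We have $(v\partial_v)^j\{\bar G(v/L)-1\}=O(v/L)$ for each $j$. By (B.4), it follows that $R_{\theta,N}\to R$ in $\mathcal S$. Hence $h_{\theta,N}:=\mathcal T_\alpha R_{\theta,N}\to\mathcal T_{\alpha_0}R$ in $\mathcal S$.

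By (B.3), $\partial_\theta M_\theta(n)=\int_0^\pi(1-\cos n\omega)\dot S(\omega)\,d\omega$, where
$$\dot S(\omega)=\frac{2D_0}{I(\alpha)}\sum_{j\in\mathbb Z}\frac{h_{\theta,N}(L|\omega+2\pi j|)}{|\omega+2\pi j|^{1+\alpha}}-\frac2\pi\sum_{n\ge1}t_n\cos n\omega .$$
Everything here except the term $j=0$ is $O(K^{-\infty})$.

Put $h=\dot S/S_\theta$. Since $\theta\log L\to0$, (2.4) gives $h(\xi/L)\to\mathcal T_{\alpha_0}R(\xi)$ for each $\xi>0$. Since $S_\theta(\omega)\ge c\,\omega^{-1-\alpha}$, we also have $|h(\xi/L)|\le C\min(\xi^{-1/6},\xi^{-1})$ for $0<\xi\le\pi L$. By dominated convergence and Lemma 5,
$$L\int_0^\pi h^2\,d\omega\le(1+\varepsilon)\pi\gamma_{\alpha_0}^2+o(1).$$
Lemma 7 and (D.6) now bound the Fisher information of the path:
$$\mathcal I(\theta)=\tfrac12\operatorname{tr}\{(\Sigma_\theta^{-1}\partial_\theta\Sigma_\theta)^2\}\le\{1+\varepsilon+o(1)\}\frac{N\gamma_{\alpha_0}^2}{2L}.$$

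**Step 4: conclusion.** Let $\Pi$ be the $\cos^2$ prior density on $[\theta_N,2\theta_N]$, which vanishes at the endpoints. The van Trees inequality (Gill and Levit, 1995) states that, for a smooth function $\psi(\theta)$ and any estimator $\hat\psi$,
$$\int E_\theta[(\hat\psi-\psi)^2]\,\Pi\,d\theta\ge\frac{\big(\int\psi'\,\Pi\,d\theta\big)^2}{\int\mathcal I\,\Pi\,d\theta+\int(\Pi')^2/\Pi\,d\theta}.$$
Here $\int(\Pi')^2/\Pi=O(\theta_N^{-2})=o(N/L)$. Taking $\psi=\alpha+\theta$ gives
$$\liminf_{N\to\infty}\ \inf\ \sup_{\mathcal U_N}\mathcal R_1\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}(1-2b)^2 .$$
Taking $\psi=\log D_\theta$ gives the same bound for $\mathcal R_2$, by (D.5) and $\log L\sim2\log\log N$. Letting $\varepsilon\to0$ completes the proof. ∎
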